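# Counting Bins Without Storing Them: Sketching the Error of Optimal Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of bins a histogram needs to describe a dataset over $[n]$ is usually found by building histograms of increasing size, which takes at least as much memory as there are bins. We show that this is unnecessary. A single linear sketch of $\mathrm{poly}(\log n,1/\varepsilon)$ bits, maintained in one pass over arbitrary insertions and deletions, gives the $\ell_1$ or $\ell_2$ error of the best $k$-bin histogram *for all $k$ at once*, up to factors $1+\varepsilon$ in the error and in $k$. Earlier sketches, starting with that of Gilbert et al. [GGI+02], use space at least linear in $k$.

The same ideas determine the tradeoff between samples and memory for the histogram testing problem of [ILR12, Can16, CDKL22]. For constant $\varepsilon$ and $s$ bits of memory, the sample complexity is $\sqrt{nk}+n/s$, up to logarithmic factors in both resources. Finally, we show that no such sketch exists in two dimensions, where even testing for $k$ rectangular bins takes $\tilde\Omega(\sqrt k)$ bits.

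## 1 Introduction

### 1.1 Motivation and background

A *$k$-histogram* is a vector that is constant on each of at most $k$ intervals partitioning its domain. Given the frequency vector $x$ of a dataset over $[n]$ and $p\in\{1,2\}$, write

$$e_k(x)=\min\{\|x-h\|_p^p : h\text{ is a }k\text{-histogram}\}.$$

For $p=2$ this is the V-optimal error used in databases [JKM+98], and for $p=1$ it corresponds to total variation. Many algorithms find a nearly optimal $h$ once $k$ is given [JKM+98, GGI+02, GKS06]. To choose $k$, or to decide whether a histogram is a sensible summary at all, one needs the curve $k\mapsto e_k(x)$.

This model selection problem motivates the work of Canonne [Can16], following Indyk, Levi, and Rubinfeld [ILR12], on testing from samples whether a distribution is a $k$-histogram. The sample complexity of that test is now known to be $\tilde\Theta(\sqrt{nk}/\varepsilon+k/\varepsilon^2+\sqrt n/\varepsilon^2)$ [CDKL22]. (That work also refutes the upper bound stated in [Can16], which we do not use.)

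Such a test only has to accept data that is *exactly* a histogram. Estimating the error instead takes $\Omega(n/\log n)$ samples, already for the distance to the uniform distribution [VV11]. Once that much data must be read, memory becomes the scarce resource, and known methods need enough of it to hold the histogram they are evaluating. We therefore ask: *can one find out how many bins are enough, with far less memory than it takes to store them?*

### 1.2 Our results

We show that polylogarithmic memory suffices, however large the number of bins is. Below, $O^*(\cdot)$ hides factors polynomial in $\log n$ and $1/\varepsilon$, and $e_t$ means $e_{\lfloor t\rfloor}$.

**Theorem 1.1 (Upper Bound).** *Let $p\in\{1,2\}$ and $\varepsilon\in(0,1)$. There is a linear sketch of vectors $x\in\mathbb Z^n$ with polynomially bounded entries which, with probability at least $2/3$, yields estimates satisfying*

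$$(1-\varepsilon)\,e_{(1+\varepsilon)k}(x)\le \hat e_k\le e_k(x)\qquad\text{for all }k\in[n].$$

*Its size in bits, its update time, and the time to compute any $\hat e_k$ are $\mathrm{poly}(\log n,1/\varepsilon)$.*

This solves model selection for an error budget $\tau$ chosen after the data has gone by. If $\hat k$ is the least $k$ with $\hat e_k\le\tau$, then fewer than $\hat k$ bins cannot achieve error $\tau$, while $(1+\varepsilon)\hat k$ bins achieve error $\tau/(1-\varepsilon)$. With additive error, no slack in $k$ is needed.

**Corollary 1.2.** *With the same resources, one can estimate every $e_k(x)$ to within $\varepsilon\, e_1(x)\le\varepsilon\|x\|_p^p$. In particular, one can test in one pass whether the empirical distribution of a stream is a $k$-histogram or $\varepsilon$-far from all of them.*

Our next result concerns the original testing problem, with independent samples.

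**Theorem 1.3 (Samples versus Memory).** *For all $k\in[n]$ and $s\ge1$, the class of $k$-histograms can be tested in one pass over $O^*(\sqrt{nk}+n/s)$ samples, using $O^*(s)$ bits. Conversely, for some constant $c>0$, even $n$, $k\le cn$ and $\varepsilon\le c$, every one-pass tester with $s$ bits needs $\tilde\Omega(\sqrt{nk}+n/s)$ samples.*

Thus, for constant $\varepsilon$, a nearly sample-optimal tester needs about $\sqrt{n/k}$ bits. This quantity *decreases* with the number of bins.

Last, we show that Theorem 1.1 needs both the slack in $k$ and the one-dimensional domain. A $k$-histogram on $[n]^2$ is a function that is constant on each of at most $k$ axis-parallel rectangles partitioning the grid.

**Theorem 1.4 (Lower Bound).** *Let $k$ be large enough and $n\ge 2k$. The following hold for randomized one-pass algorithms, even on streams without deletions.*

*(i) On $[n]$, approximating $e_k(x)$ within any finite factor takes $\Omega(k)$ bits.*

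*(ii) On $[n]^2$, for $1\le C\le k/15$, distinguishing $k$-histograms from inputs that are not $Ck$-histograms takes $\Omega(k/C)$ bits.*

*(iii) On $[n]^2$, testing whether the empirical distribution is a $k$-histogram or $\varepsilon_0$-far from all of them takes $\Omega(\sqrt k/\log k)$ bits, for an absolute constant $\varepsilon_0>0$.*

**Comparison with previous work.** The sketch of [GGI+02] returns a nearly optimal $k$-histogram in space $\mathrm{poly}(k,\log n,1/\varepsilon)$. To our knowledge, all earlier ways of approximating $e_k$ on streams in arbitrary order construct such a histogram, and so use space $\Omega(k)$. For $k=n^{\Omega(1)}$, Theorem 1.1 is an exponential improvement. Likewise, the testers of [ILR12, CDGR16, CDKL22] store their samples or a partition into at least $k$ intervals. The tradeoff of Theorem 1.3 was known for $k=1$ [DGKR19, CY24].

We have not optimized the polynomials hidden in our bounds, and their degrees are large. In particular, [CDKL22] has a better dependence on $\varepsilon$ when memory is unlimited.

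Estimating a cost without building a solution has precedents. The closest are streaming algorithms for facility location [Ind04, CLMS13] and for trimmed norms [LNSW25], and testers for unions of intervals whose query complexity is independent of the number of intervals [KR00, BBBY12, BH18]. From these we take the plan of splitting an instance into small subproblems and sampling a few.

### 1.3 Techniques

**Upper bound.** We replace the constraint on the number of bins by a price $\lambda$ per bin. The curve $e_k$ need not be convex, but a splicing argument shows that this relaxation loses only two bins.

The penalized cost is additive under concatenation, up to $\lambda$. It therefore telescopes over the dyadic tree into nonnegative terms, each at most $\lambda$. Blocks costing more than $B\lambda$, with $B=O(\log n/\varepsilon)$, are too few to matter. Every other term depends only on the best histograms with at most $B$ bins on one block and its halves.

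The difficulty is that the blocks which matter are unknown until the stream ends, and may be a tiny fraction of all blocks. We never identify them. Instead, we *add up* a random set of equally long blocks with random signs, and give the resulting signal to the sketch of [GGI+02] with $B$ bins. Constant blocks only shift this signal, and nearly constant blocks add little noise. At the right sampling rate it behaves like a single random block that matters. The use of several rates follows Indyk and Woodruff [IW05].

**Lower bound.** In two dimensions, the number of rectangles needed depends on long chords between aligned points, and on which chords cross. We use crossing chords to combine two bit strings at a relative shift that is revealed only late in the stream. Gavinsky's lower bound for shifted approximate equality [Gav16] then applies. The reduction is in the spirit of those from hidden matching [VY11], but a shift, unlike an arbitrary matching, can be laid out without unwanted crossings.

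### 1.4 Organization

Section 2 fixes notation. Section 3 proves Theorem 1.1 and Corollary 1.2, Section 4 proves Theorem 1.3, and Section 5 proves Theorem 1.4.

## 2 Notations and Preliminaries

Logarithms are in base 2, and $L=\lceil\log n\rceil$. We use $e_j(y)$ for real vectors $y$ of any length, and write $y_I$ for the restriction of $y$ to an interval $I$. A *breakpoint* of $h$ is a pair of consecutive indices on which $h$ differs.

Let $\mathcal H_k$ be the set of probability distributions on $[n]$ that are $k$-histograms. With probability at least $2/3$, a *tester* must accept if $D\in\mathcal H_k$ and reject if $D$ is *$\varepsilon$-far*, meaning $\mathrm d_{\rm TV}(D,\mathcal H_k)\ge\varepsilon$. We use three elementary facts.

- **(P1)** $e_j(\pm y+c\mathbf 1)=e_j(y)$, and $|e_j(y)^{1/p}-e_j(z)^{1/p}|\le\|y-z\|_p$.
- **(P2)** If $y$ has integer entries, then $e_j(y)=0$ or $e_j(y)\ge1/2$.
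- **(P3)** For $p=1$ and a distribution $D$, we have $\mathrm d_{\rm TV}(D,\mathcal H_k)\le e_k(D)\le2\,\mathrm d_{\rm TV}(D,\mathcal H_k)$. Indeed, an optimal histogram can be taken nonnegative, and normalizing it at most doubles its error.

**Streams.** A stream is a sequence of integer updates $x_i\leftarrow x_i+\Delta$, starting from $x=0$. All entries remain bounded by $\mathrm{poly}(n)$, so we know a bound $U=\mathrm{poly}(n)$ on $e_1(x)$. Our space bounds include random seeds.

**Penalized cost.** For $\lambda\ge0$, define

$$F_\lambda(y)=\min_{j\ge1}\big(\lambda j+e_j(y)\big),\qquad G_\lambda(y)=F_\lambda(y)-\lambda .$$

Thus $F_\lambda$ charges for bins and $G_\lambda$ for breakpoints. The lower convex envelope of the nonincreasing sequence $(e_j(y))_{j\ge1}$ is

$$\bar e_t(y)=\sup_{\lambda\ge0}\big(F_\lambda(y)-\lambda t\big),\qquad t\ge1 .$$

## 3 Upper bound: one sketch for every number of bins

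Most of this section is devoted to the following result, from which Theorem 1.1 is derived in Section 3.4.

**Theorem 3.1.** *Let $n$ be a power of two, $\lambda\in[\frac1{2n},2U]$, and $\alpha,\delta\in(0,1)$. There is a linear sketch that outputs $\hat F$ with $F_\lambda(x)/(1+\alpha)\le\hat F\le F_\lambda(x)$ with probability at least $1-\delta$. Its size, update time and decoding time are $\mathrm{poly}(\log n,1/\alpha,\log(1/\delta))$.*

### 3.1 Tools from previous work

We need the classical histogram sketch, and only for few bins.

**Theorem 3.2 ([GGI+02], Rephrased).** *Let $p\in\{1,2\}$, $B\ge1$ and $\xi,\delta\in(0,1)$. There is a linear sketch of integer vectors $z$ of length at most $n$, with entries bounded by $\mathrm{poly}(n)$, that with probability at least $1-\delta$ outputs numbers satisfying*

$$(1-\xi)e_j(z)\le\tilde e_j\le e_j(z)\qquad\text{for all }j\le B.$$

*Its size, update time and decoding time are $\mathrm{poly}(B,\log n,1/\xi,\log(1/\delta))$.*

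Their main theorem returns a $j$-histogram $h$ of nearly optimal error. An independent copy of their norm sketch, which supports subtracting a histogram, then estimates $\|z-h\|_p$. Rescaling and taking medians gives the form above.

### 3.2 Three structural lemmas

These lemmas hold for all real vectors.

**Lemma 3.3.** *We have $\min(\lambda,e_1(y))\le G_\lambda(y)\le e_1(y)$. If $y$ is the concatenation of $y'$ and $y''$, then*

$$0\le G_\lambda(y)-G_\lambda(y')-G_\lambda(y'')\le\lambda .$$

*Proof.* The best constant costs $e_1(y)$, and every nonconstant histogram costs at least $\lambda$. Restricting a histogram to the two parts splits its error and creates no breakpoint. Concatenating two histograms adds their errors and creates at most one breakpoint. $\square$

**Lemma 3.4.** *For every integer $k\ge1$, we have $e_{k+2}(y)\le\bar e_k(y)\le e_k(y)$.*

*Proof.* The second inequality is immediate, and so is the first when $\bar e_k=e_k$. Otherwise, $k$ lies inside an edge of the envelope. That is, there are $k_1<k<k_2$ and $\lambda\ge0$ with

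$$F_\lambda=\lambda k_1+e_{k_1}=\lambda k_2+e_{k_2},\qquad \bar e_k=F_\lambda-\lambda k .$$

Here $\lambda>0$, since $\lambda=0$ would give $e_k\le e_{k_1}=0$. Let $h_1,h_2$ attain $e_{k_1},e_{k_2}$. By minimality of $F_\lambda$, they have exactly $k_1-1$ and $k_2-1$ breakpoints.

Let $m$ be the length of $y$. For $0\le t\le m$, let $u_t$ equal $h_2$ on $[1,t]$ and $h_1$ on $(t,m]$. It has at most $N_t$ bins, where

$$N_t=2+\#\{\text{breakpoints of }h_2\text{ inside }[1,t]\}+\#\{\text{breakpoints of }h_1\text{ inside }(t,m]\}.$$

Define $u'_t$ and $N'_t$ by exchanging $h_1$ and $h_2$. Then $N_t+N_t'\le k_1+k_2+2$, and the errors of $u_t$ and $u_t'$ sum to $e_{k_1}+e_{k_2}=2F_\lambda-\lambda(k_1+k_2)$. The error of $u_t'$ is at least $F_\lambda-\lambda N_t'$, so

$$\|y-u_t\|_p^p\le F_\lambda-\lambda(N_t-2).$$

Now $N_0=k_1+1$, $N_m=k_2+1$ and $N_{t+1}\le N_t+1$. Hence $N_t=k+2$ for some $t$, and this $u_t$ has error at most $\bar e_k$. $\square$

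**Lemma 3.5.** *For integers $1\le k\le k'$, we have $e_k(y)\le e_{k'}(y)+4\frac{k'-k}{k}\,e_1(y)$.*

*Proof.* We may assume that $d=k'-k\ge1$ and that $k'$ is at most the length of $y$. View an optimal $k'$-histogram as having exactly $k'$ bins, and let $c$ attain $e_1(y)$. There are $\lfloor k'/(d+1)\rfloor\ge k/(4d)$ disjoint runs of $d+1$ consecutive bins. On one of them, the constant $c$ has error at most $4d\,e_1(y)/k$. Replace that run by a single bin of value $c$. $\square$

### 3.3 Proof of Theorem 3.1

Write $G=G_\lambda$. For a small absolute constant $c_0$, set

$$\gamma=\alpha/32,\qquad B=\lceil2L/\gamma\rceil,\qquad \xi\approx c_0\gamma/(BL^2),\qquad\beta=\xi^5,\qquad\eta=\xi^{11},$$

where $\xi\le1/20$ is rounded down to a power of two. For $1\le\ell\le L$, let $\mathcal V_\ell$ be the partition of $[n]$ into dyadic blocks of length $2^\ell$. By Lemma 3.3,

$$\sum_{v\in\mathcal V_\ell}\min(\lambda,e_1(x_v))\le\sum_{v\in\mathcal V_\ell}G(x_v)\le G(x).\tag{1}$$

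**A sum of local terms.** For $y$ with halves $y',y''$, put $g(y)=G(y)-G(y')-G(y'')\in[0,\lambda]$. Since $G$ vanishes on single entries, telescoping gives

$$G(x)=\sum_{\ell=1}^L\sum_{v\in\mathcal V_\ell}g(x_v).$$

Define the truncated cost

$$G^B(y)=\min(B\lambda,G(y))=\min\Big(B\lambda,\ \min_{j\le B}\big(\lambda(j-1)+e_j(y)\big)\Big).\tag{2}$$

Let $\varphi(y)$ be $G^B(y)-G^B(y')-G^B(y'')$, clipped to $[0,\lambda]$. It depends only on the values $e_1,\dots,e_B$ of $y$ and of its halves, and $\varphi(y)\le\min(\lambda,e_1(y))$.

If $G(y)\le B\lambda$, then $\varphi(y)=g(y)$. Otherwise $|\varphi(y)-g(y)|\le\lambda\le G(y)/B$. So by (1),

$$\Big|G(x)-\sum_{\ell}\sum_{v\in\mathcal V_\ell}\varphi(x_v)\Big|\le\frac LB\,G(x)\le\frac\gamma2\,G(x).\tag{3}$$

**Splitting by scale.** Let $\theta_i=2^{-i}\lambda$ for $0\le i\le i_*$, where $i_*=O(L)$ is the first index with $\theta_{i_*}\le1/2$. Let $\chi(t)$ be $2t-1$ clipped to $[0,1]$, and put

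$$\chi_0(a)=\chi(a/\theta_0),\qquad\chi_i(a)=\chi(a/\theta_i)-\chi(a/\theta_{i-1})\quad(i\ge1).$$

Each $\chi_i$ takes values in $[0,1]$, is $(2/\theta_i)$-Lipschitz, and vanishes for $a\le\theta_i/2$. For $i\ge1$ it also vanishes for $a\ge2\theta_i$. These functions sum to $1$ for $a\ge1/2$.

Set $\psi_i(y)=\varphi(y)\chi_i(e_1(y))$. Then $0\le\psi_i\le2\theta_i$, and by (P2) we have $\sum_i\psi_i=\varphi$ on integer vectors. It remains to estimate each of the sums

$$\Psi_{\ell,i}=\sum_{v\in\mathcal V_\ell}\psi_i(x_v).$$

Algorithm 1 does so, given a guess $\Gamma$ for $G(x)$. Each stream update changes at most one entry of the vector $z$ that it sketches.

---

**Algorithm 1** (one trial)

**Require:** a level $\ell$, a scale $\theta=\theta_i$, and a guess $\Gamma\in\{\lambda,2\lambda,4\lambda,\dots\}$

1. **Sampling.** Put each $v\in\mathcal V_\ell$ in a set $S$ with probability $r=\eta\theta/\Gamma$, pairwise independently. Independently of $S$, choose 4-wise independent uniform signs $s_v$.
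2. **Sketching.** Maintain the sketch of Theorem 3.2, with parameters $B,\xi$ and failure probability $\xi\eta$, for $z=\sum_{v\in S}s_vx_v\in\mathbb Z^{2^\ell}$ and for each half of $z$.
3. **Decoding.** Evaluate the formula for $\psi_i(z)$, with each $e_j$ replaced by its estimate. Clip the result to $[0,2\theta]$ to obtain $\tilde\psi$.
4. **Return** $X=\tilde\psi/r$.

---

**Lemma 3.6.** *We always have $0\le X\le2\Gamma/\eta$. If $\Gamma\ge G(x)$, then $|\mathbb EX-\Psi_{\ell,i}|=O(\xi B\Gamma)$.*

*Proof.* The range is clear. Call a block *small* if $e_1(x_v)\le\beta\theta$, and *large* otherwise. Small blocks have $\psi_i(x_v)=0$. By (1), their values $e_1(x_v)$ sum to at most $\Gamma$. Also by (1), for $0<t\le\lambda$, at most $\Gamma/t$ blocks have $e_1(x_v)\ge t$.

*Large blocks rarely collide.* Let $N$ be the number of large blocks in $S$. By pairwise independence,

$$\mathbb E[N\mathbf 1_{N\ge2}]\le\mathbb E[N(N-1)]\le\Big(\frac{r\Gamma}{\beta\theta}\Big)^2=\xi\eta .\tag{4}$$

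*Small blocks add little noise.* For a small block write $x_v=c_v\mathbf 1+w_v$ with $\|w_v\|_p^p=e_1(x_v)$. Let

$$Z=\sum_{v\in S\text{ small}}s_vw_v,\qquad Q=\sum_{v\in S\text{ small}}e_1(x_v).$$

Condition on $S$. For each coordinate $t$, 4-wise independence gives $\mathbb EZ_t^4\le3(\sum_vw_{v,t}^2)^2$, where the sum is over the small blocks of $S$. Since $p\le2$, it follows that $(\mathbb E|Z_t|^{2p})^{1/2}\le\sqrt3\sum_v|w_{v,t}|^p$. Minkowski's inequality then gives $\mathbb E[\|Z\|_p^{2p}\mid S]\le3Q^2$.

By pairwise independence, $\mathbb EQ^2\le(r\Gamma)^2+\beta\theta\cdot r\Gamma\le2\eta\beta\theta^2$. So by Markov's inequality,

$$\Pr\big[\|Z\|_p^p>\xi^2\theta\big]\le6\eta\beta/\xi^4=6\xi\eta .\tag{5}$$

Call the trial *good* if $N\le1$, $\|Z\|_p^p\le\xi^2\theta$, and all three sketches succeed. Let

$$\Delta=\Big|\tilde\psi-\sum_{v\in S}\psi_i(x_v)\Big|.$$

Always $\Delta\le2\theta\max(1,N)$. By (4) and (5), trials that are not good contribute $O(\xi\eta\theta)$ to $\mathbb E\Delta$.

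*Good trials are accurate.* In a good trial, let $y=x_v$ if $v$ is the large block of $S$, and $y=0$ if there is none. Then $\sum_{v\in S}\psi_i(x_v)=\psi_i(y)$, and $z=\pm y+c\mathbf 1+Z$ for some $c$. By (P1), $|e_j(z)-e_j(y)|\le2\xi(e_j(y)+\theta)$ for either value of $p$. Hence

$$|\tilde e_j-e_j(y)|\le4\xi(e_j(y)+\theta)\qquad(j\le B),\tag{6}$$

and the same holds for each half.

Each term $u$ in the minimum (2) thus moves by at most $4\xi(u+\theta)$, so the minimum moves by at most $4\xi(G^B+\theta)$. Since $G^B$ is no larger on a half than on $y$, the computed value $\tilde\varphi$ satisfies

$$|\tilde\varphi-\varphi(y)|\le12\xi\,(G^B(y)+\theta).\tag{7}$$

Let $a=e_1(y)$. There are three cases.

- If $a<\theta/4$, then $\tilde e_1\le\theta/2$ by (6), so $\tilde\psi=\psi_i(y)=0$.
- If $a>4\theta$, then $\tilde e_1\ge2\theta$. For $i\ge1$, both $\tilde\psi$ and $\psi_i(y)$ vanish. For $i=0$, both cutoffs equal $1$ and $G^B(y)\le B\theta$, so $\Delta=O(\xi B\theta)$ by (7).
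- If $\theta/4\le a\le4\theta$, then $\varphi(y)\le G^B(y)\le4\theta$, and $|\chi_i(\tilde e_1)-\chi_i(a)|\le40\xi$ by (6). So $\Delta=O(\xi\theta)$ by (7).

In a good trial, then, $\Delta=O(\xi B\theta)$, and $\Delta=0$ unless $S$ contains a block with $e_1\ge\theta/4$. This last event has probability at most $4r\Gamma/\theta=4\eta$.

Altogether $\mathbb E\Delta=O(\xi B\eta\theta)$. Since $\mathbb E\sum_{v\in S}\psi_i(x_v)=r\Psi_{\ell,i}$, dividing by $r$ proves the lemma. $\square$

**Putting the trials together.** Consider the $O(L)$ guesses $\Gamma=2^j\lambda$, up to the first one that is at least $U$. For each triple $(\Gamma,\ell,i)$, average $O\big((\xi\eta)^{-2}\log(2L/\delta)\big)$ independent trials. By Hoeffding's inequality, with probability at least $1-\delta$ every average is within $\xi\Gamma$ of its mean.

Let $\hat G_\Gamma$ be the sum of the $O(L^2)$ averages belonging to $\Gamma$. By (3) and Lemma 3.6, for $c_0$ small enough,

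$$|\hat G_\Gamma-G(x)|\le\tfrac\gamma2\Gamma+O(\xi BL^2\Gamma)\le\gamma\Gamma\qquad\text{whenever }\Gamma\ge G(x).$$

Scan the guesses downward, and stop as soon as $\hat G_\Gamma\ge\Gamma/4$ or $\Gamma=\lambda$. The first guess is at least $G(x)$. Whenever we continue, $G(x)\le\Gamma/4+\gamma\Gamma\le\Gamma/2$, so the next guess is also at least $G(x)$.

When we stop, either $\Gamma\le8G(x)$ or $\Gamma=\lambda$. In both cases $\hat G_\Gamma+\lambda$ is within $8\gamma F_\lambda(x)$ of $F_\lambda(x)$, and we output $\hat F=(\hat G_\Gamma+\lambda)/(1+8\gamma)$.

The number of trials, the seed lengths, and the parameters passed to Theorem 3.2 are all $\mathrm{poly}(\log n,1/\alpha,\log(1/\delta))$. This proves Theorem 3.1. $\square$

### 3.4 Proofs of Theorem 1.1 and Corollary 1.2

For $k\le10/\varepsilon$, apply Theorem 3.2 directly to $x$. For larger $k$, pad $x$ with zeros to a vector $x'$ whose length $n'$ is a power of two. Then $e_{j+1}(x')\le e_j(x)\le e_j(x')$ for all $j$. We may assume that $U$ also bounds $e_1(x')$.

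Let $\alpha=\varepsilon/6$, and let $\Lambda$ consist of the numbers $(1+\alpha)^j/(2n')$, $j\ge0$, that are at most $2U$. Apply Theorem 3.1 to $x'$ for each $\lambda\in\Lambda$, with $\delta=1/(10|\Lambda|)$, and output

$$\hat e_k=\max\Big(0,\ \max_{\lambda\in\Lambda}\big(\hat F_\lambda-\lambda(k+1)\big)\Big).$$

Assume that all sketches succeed. Then $\hat e_k\le e_{k+1}(x')\le e_k(x)$.

For the other inequality, let $k'=\lceil(1+\alpha)^2(k+1)\rceil$, so that $k'+2\le(1+\varepsilon)k$. The function $\mu\mapsto F_\mu(x')-\mu k'$ is linear on $[0,\frac1{2n'}]$ by (P2), and nonincreasing for $\mu\ge U$. So either $\bar e_{k'}(x')=0$, or its supremum is attained at some $\mu\in[\frac1{2n'},U]$. In the second case, choosing $\lambda\in\Lambda\cap[\mu,(1+\alpha)\mu]$ gives

$$\hat e_k\ge\frac{F_\mu(x')}{1+\alpha}-(1+\alpha)\mu(k+1)\ge\frac{\bar e_{k'}(x')}{1+\alpha}.$$

In both cases, Lemma 3.4 yields $\hat e_k\ge e_{k'+2}(x')/(1+\alpha)\ge(1-\varepsilon)e_{(1+\varepsilon)k}(x)$. This proves Theorem 1.1.

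By Lemma 3.5, these estimates satisfy $e_k(x)-5\varepsilon e_1(x)\le\hat e_k\le e_k(x)$. Rescaling $\varepsilon$ and using (P3) proves Corollary 1.2. $\square$

## 4 Testing from samples with little memory

We now prove Theorem 1.3, with $p=1$ throughout. As in [CDGR16], the tester checks that $D$ is nearly uniform inside the cells of a fine partition, and that its flattening is close to a $k$-histogram. Lemmas 3.3 to 3.5 let us do this while seeing only $O^*(1)$ cells.

### 4.1 The tester

Replace $D$ by its average with the uniform distribution, which halves $e_k(D)$. By (P3), it suffices to distinguish $e_k(D)=0$ from $e_k(D)\ge\varepsilon/2$ when every $D(i)\ge1/(2n)$. For a small absolute constant $c_1$, set

$$\xi=c_1\varepsilon,\qquad\tau=\xi/k,\qquad T=L/(\xi k),\qquad K=3L/\tau .$$

**Two implicit partitions.** Fix a binary tree of intervals over $[n]$, of depth $L$. For each node $v$, let $\tilde D(v)$ be the frequency of $v$ in its own batch of $O(KL/\xi^2)=O^*(k)$ samples. An entry of this table is computed with a counter when first needed, and is then remembered. We may therefore analyze the tester as if the whole table were drawn in advance. By Chernoff bounds, with probability at least $0.99$,

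$$|\tilde D(v)-D(v)|\le\xi\,(D(v)+1/K)\quad\text{for all }v.\tag{8}$$

Assume (8). Given $t\ge\tau$, start from the root and keep splitting non-singleton nodes with $\tilde D(v)>t$. Every split node has mass at least $t/2$, so there are at most $2L/t$ splits. Every resulting non-singleton interval has mass at most $2t$.

Call the intervals obtained for $t=\tau$ *cells*, and those for $t=T$ *regions*. There are at most $K$ cells and at most $1+2\xi k$ regions. Each region is a union of at most $1+4LT/\tau=O^*(1)$ cells. So $O^*(1)$ table entries suffice to find the region containing a given point, together with all its cells.

On each cell $I$, let $\bar D$ equal $D(I)/|I|$ and let $y$ equal $\tilde D(I)/|I|$. By (8), $\|y-\bar D\|_1\le2\xi$. If $D\in\mathcal H_k$, the cells on which $D$ is not constant have total mass at most $2k\tau=2\xi$. In that case $\|D-\bar D\|_1\le4\xi$ and $e_k(y)\le6\xi$.

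**First check: uniformity inside cells.** Draw $O(1/\varepsilon)$ points from $D$ and locate their cells. Skip singletons and cells with $\tilde D(I)<2\xi/K$. By (8), cells of the latter kind have total mass at most $4\xi$, and cells that are not skipped have $D(I)\ge\xi/(2K)$.

On each remaining cell, test whether the conditional distribution $q$ is uniform or at $\ell_1$ distance at least $\varepsilon/8$ from uniform. Amplify these tests so that they are all correct with probability $0.99$, and reject if any of them rejects.

If $D\in\mathcal H_k$, we meet a nonconstant cell with probability $O(c_1)$. If $\|D-\bar D\|_1\ge\varepsilon/4$, the cells at distance at least $\varepsilon/8$ from uniform have total mass at least $\varepsilon/16$. We then test one of them with probability at least $0.99$.

To test a cell of size $m$, we use repeated small batches, as in [CY24]. Take batches of $b=\max(2,\lfloor\min(s,\sqrt m)\rfloor)$ conditional samples, and store one batch at a time. The fraction of colliding pairs in a batch has mean $\|q\|_2^2\ge1/m$ and variance

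$$O\big(\|q\|_2^2/b^2+\|q\|_3^3/b\big)=O(m/b^2)\cdot\|q\|_2^4 .$$

The two hypotheses give $\|q\|_2^2=1/m$ and $\|q\|_2^2\ge(1+\varepsilon^2/64)/m$. So $O^*(m/b^2)$ batches suffice, or $O^*(m/s+\sqrt m)$ conditional samples.

Each conditional sample costs $1/D(I)$ samples on average, and $m\le2nD(I)$. The expected cost is therefore

$$O^*\big(n/s+\sqrt{n/D(I)}\big)=O^*\big(n/s+\sqrt{nk}\big).$$

We abort if the total cost exceeds 100 times the bound on its expectation.

**Second check: the flattening.** We estimate $e_k(y)$ to within $O(\xi)$, and reject if the estimate exceeds $\varepsilon/8$. If $k\le1/\xi$, there are only $O^*(1)$ cells, and we compute $e_k(y)$ directly.

Otherwise, since $e_1(y)\le\|y\|_1\le2$, Lemmas 3.4 and 3.5 show that $e_k(y)$ is within $O(\xi)$ of

$$\bar e_k(y)=\sup_{0\le\lambda\le4/k}\big(G_\lambda(y)-\lambda(k-1)\big).$$

Larger values of $\lambda$ can be omitted because they make the expression negative. As $G_\lambda$ is nondecreasing in $\lambda$, restricting $\lambda$ to a grid of step at most $\xi/k$ loses at most $\xi$. For each grid value, Lemma 3.3 gives

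$$0\le G_\lambda(y)-\sum_{\text{regions }J}G_\lambda(y_J)\le2\xi k\lambda\le8\xi .$$

Now draw a point from $D$, read its region $J$, and compute $G_\lambda(y_J)/\|y_J\|_1\in[0,1]$, with $0/0=0$. The mean of this variable differs from $\sum_JG_\lambda(y_J)$ by at most $\sum_J|D(J)-\|y_J\|_1|\le2\xi$. Hence $O(\xi^{-2}\log(1/\xi))$ draws estimate all these sums to within $O(\xi)$, with probability $0.99$.

**Correctness.** Take $c_1$ small enough. If $D\in\mathcal H_k$, both checks pass with probability at least $2/3$. If $e_k(D)\ge\varepsilon/2$, then either $\|D-\bar D\|_1\ge\varepsilon/4$, or $e_k(y)\ge\varepsilon/4-2\xi$ by (P1). The corresponding check rejects with probability at least $2/3$.

The tester reads $O^*(1)$ table entries, which costs $O^*(k)\le O^*(\sqrt{nk})$ samples. Apart from one batch, it stores $O^*(1)$ bits. $\square$

### 4.2 Optimality

The bound $\tilde\Omega(\sqrt{nk})$ holds even with unlimited memory [CDKL22]. For the other term, we use the result of [DGKR19] that testing uniformity on $[n/2]$ in one pass with $s$ bits, at a small constant distance $\varepsilon_1$, takes $\Omega(n/s)$ samples.

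Given samples from $q$ on $[n/2]$, simulate samples from the distribution with $D(2i-1)=q(i)/2$ and $D(2i)=1/n$. If $q$ is uniform, so is $D$. If $q$ is $\varepsilon_1$-far from uniform, then

$$\sum_i\big(D(2i)-D(2i-1)\big)_+\ge\varepsilon_1/2,$$

and each term is at most $1/n$. A $k$-histogram is constant on all but fewer than $k$ of these pairs, so $e_k(D)\ge\varepsilon_1/2-k/n$. For $k\le\varepsilon_1n/4$, (P3) shows that $D$ is $(\varepsilon_1/8)$-far from $\mathcal H_k$. $\square$

## 5 Information-theoretic lower bounds

All parts of Theorem 1.4 are reductions from communication problems. Alice runs the streaming algorithm on her insertions and sends its state to Bob, who continues with his.

### 5.1 Proof of Theorem 1.4 (i) and (ii)

In the INDEX problem, Alice holds $a\in\{0,1\}^N$, and Bob holds $i$ and must output $a_i$. One-way protocols need $\Omega(N)$ bits [KNR99].

For (i), let $N=\lfloor(k-1)/2\rfloor$. For each $j$, Alice inserts $4j$ if $a_j=1$, and $4j-2$ otherwise. Bob inserts $4i$. The resulting vector has $2N+1\le k$ pieces if $a_i=1$, and $2N+3>k$ pieces otherwise. So deciding whether $e_k(x)=0$ solves INDEX.

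For (ii), let $t=\lceil4C\rceil$, $w=\lfloor k/3\rfloor$ and $N=\lfloor k/(3t)\rfloor$. Split the first $Nt$ rows into $N$ bands of $t$ rows. If $a_j=1$, Alice adds $1$ to every entry in the odd rows of band $j$. Within band $i$, Bob adds $2$ to every entry whose column is odd and at most $w$.

If $a_i=0$, the result is a histogram with at most $Nt+w+2\le k$ rectangles. If $a_i=1$, it contains a $t\times w$ subgrid in which all adjacent entries differ, and so it needs at least $tw>Ck$ rectangles. $\square$

### 5.2 Proof of Theorem 1.4 (iii)

**Outline.** We encode the players' inputs as a set of isolated grid points. A classical formula gives the number of rectangles this set requires, and a tester approximates that number. We use the following two results, where $\sigma_t$ denotes cyclic shift by $t$.

**Theorem 5.1 ([Gav16], Rephrased).** *Alice holds $a,b\in\{0,1\}^N$ and Bob holds $a',b'\in\{0,1\}^N$. Let $d_t$ be the Hamming weight of $a\oplus a'\oplus\sigma_t(b\oplus b')$. Distinguishing the case that some $d_t\le 2N/5$ from the case that all $d_t\in[7N/15,8N/15]$ takes $\Omega(\sqrt N)$ bits of randomized communication.*

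A *chord* of a rectilinear polygon is an axis-parallel segment through its interior that joins two reflex vertices.

**Theorem 5.2 ([FSS84]; see also [Epp09]).** *Consider a rectilinear polygon with $R$ reflex vertices and $H$ nondegenerate holes, whose boundary components are disjoint. Let $M$ be the largest number of pairwise disjoint chords. The minimum number of rectangles partitioning the polygon is $R-M-H+1$, and it is attained by cuts along lines through its vertices.*

**Details.** Let $S\subseteq[n-1]^2$ be a nonempty set of points with both coordinates even. Let $\rho(S)$ be the fewest rectangles in a partition of $[n]^2$ in which each point of $S$ is a rectangle by itself. View grid points as unit squares, and apply Theorem 5.2 to the complement of $S$. With $R=4|S|$ and $H=|S|$, this gives

$$\rho(S)=4|S|+1-M.\tag{9}$$

**Lemma 5.3.** *If $\rho(S)\le k$, the uniform distribution $U_S$ is a $k$-histogram. If $\rho(S)>k+16\varepsilon|S|$, it is $\varepsilon$-far from every $k$-histogram.*

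*Proof.* The first claim is clear. For the second, suppose that $h$ has at most $k$ rectangles and $\|U_S-h\|_1\le2\varepsilon$.

A non-singleton rectangle containing $m$ points of $S$ contains at least $m/2$ points outside $S$, by the parity condition. It therefore contributes at least $m/(2|S|)$ to the error. So at most $4\varepsilon|S|$ points of $S$ lie in such rectangles. Cutting each of them out adds at most four rectangles, which gives $\rho(S)\le k+16\varepsilon|S|$. $\square$

Let $N=\lfloor k/40\rfloor$, put $c_j=4N+4j$, and extend $b$ periodically to length $2N$. Points are written as (column, row). Alice inserts

$$A_i=(2i,\,c_i)\ \text{ for }i\le N\text{ with }a_i=1,\qquad B_j=(c_j,\,2j)\ \text{ for }j\le2N\text{ with }b_j=1 .$$

Given a shift $0\le t<N$ and a set $W\subseteq[N]$, Bob inserts

$$A'_i=(c_{i+t}+2,\ c_i)\quad\text{and}\quad B'_i=(c_{i+t},\ c_i+2)\qquad\text{for }i\in W .$$

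Call the resulting set $S$, and note that $|S|\le5N$.

As all coordinates are even, a chord can only join two squares in the same row or column. The only such pairs are $(A_i,A_i')$ and $(B_{i+t},B_i')$, for $i\in W$. When both of its squares are present, the first pair gives two horizontal chords, and the second gives two vertical chords.

The horizontal chords of index $i$ meet the vertical chords of index $i'$ exactly when $c_{i'+t}\le c_{i+t}$ and $c_i\le c_{i'}$, that is, when $i=i'$. In that case all four crossings occur. Therefore

$$M=2\sum_{i\in W}(a_i\vee b_{i+t}).\tag{10}$$

Now suppose there is an $s$-bit tester for $\varepsilon_0=10^{-6}$. Alice sends the states of $O(\log k)$ independent copies, along with the number of her points. By majority vote, Bob obtains correct answers on any fixed list of $O(k^2)$ continuations, with probability at least $0.99$.

For each $1\le q\le k/4$, Bob also inserts the diagonal points $(12N+2+2u,\,12N+2+2u)$ for $1\le u\le q$. They lie in $[n-1]^2$, create no chords, and increase $\rho$ by $4q$. The total number of points stays below $k$. Since $\rho(S)\le20N+1\le k-4$, Lemma 5.3 shows that the largest accepted $q$ satisfies

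$$k-4<\rho(S)+4q\le k+16\varepsilon_0k .$$

By (9) and (10), Bob learns $\#\{i\in W:a_i=b_{i+t}=0\}$ to within $8\varepsilon_0k+2\le N/400$.

The players run this protocol four times, with Alice complementing neither, one, or both of her strings. For each $(u,v)\in\{0,1\}^2$ and each shift $t$, Bob can then estimate the number of $i\in W$ with $(a_i,b_{i+t})=(u,v)$. He takes

$$W=\{i:\ a'_i\oplus b'_{i+t}\ne u\oplus v\}.$$

The four counts sum to $d_t$, so he learns every $d_t$ to within $N/100$. This solves the problem of Theorem 5.1 with $O(s\log k)$ bits of communication. Hence $s=\Omega(\sqrt k/\log k)$. $\square$
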